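# MINIMAX RATES FOR NONPARAMETRIC REGRESSION WITH A MIXTURE OF ORDINARY-SMOOTH BERKSON AND CLASSICAL ERRORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study pointwise estimation of a bounded regression function of Hölder smoothness $k$ when the covariate carries both classical and Berkson errors. The error distributions are known, have exact smoothness orders $\alpha,\beta>1$, and satisfy regularity conditions. The Berkson error has tail index $\nu$. The design density is unknown and bounded, and exceeds a multiple of $(1+|x|)^{-\xi}$, but it need not be continuous. Over a class of models that includes binary responses, we prove that the minimax absolute risk has exact order

$$n^{-k/(2k+2\alpha+2\beta+1)}+(n\log^3 n)^{-\nu/(2\xi-1)}.$$

The upper bound holds for all responses with bounded conditional variance, and improves the rate of Carroll, Delaigle and Hall (2007). The first term is shown to be a lower bound for both normal and binary responses, and the second for binary responses.

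**Keywords**: Berkson errors, Chebyshev polynomial, Deconvolution, Errors in variables, Heavy tails, Minimax rate, Rough design.

**Short Title**: Minimax Rates with Mixed Measurement Errors

# 1 INTRODUCTION

We consider estimation of a function $g$ from independent copies $(W_j,Y_j)$, $1\le j\le n$, of a pair $(W,Y)$ satisfying

$$E(Y\,|\,L,U_B)=g(X),\qquad X=L+U_B,\qquad W=L+U_C. \tag{1.1}$$

The unobserved proxy $L$ has an unknown density $f_L$. The Berkson error $U_B$ is independent of $L$, the classical error $U_C$ is independent of $(L,U_B,Y)$, and their densities $f_B$ and $f_C$ are known. Two cases are of particular interest. In the *additive* model, $Y=g(X)+\eta$, with $\eta$ centred and independent of $(L,U_B,U_C)$. In the *binary* model, $Y=\pm1$. The latter arises in radiation dosimetry, where $Y$ records the presence of disease; see Mallick, Hoffman and Carroll (2002).

Carroll, Delaigle and Hall (2007), referred to below as CDH, introduced a kernel estimator for this problem. Suppose the characteristic functions of $U_C$ and $U_B$ decay like $|t|^{-\alpha}$ and $|t|^{-\beta}$. Their Theorem 4.1 gives a risk bound which, when $g$ and $f_L$ have $k$ derivatives and the tails of $f_L$ have no effect, leads to the rate

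$$n^{-k^2/\{(2\alpha+2k+1)(\beta+k)\}}. \tag{1.2}$$

They gave no lower bound. Delaigle and Meister (2011) obtained faster, optimal rates for Berkson errors whose characteristic function is the reciprocal of a polynomial. There $g$ is a combination of derivatives of $E(Y\,|\,L=\cdot)$, and we claim no novelty for the exponent in that case. Yin et al. (2013) treated mixed errors by Tikhonov regularization. For pure Berkson errors, Delaigle, Hall and Qiu (2006) showed that the range of the design limits what can be identified. See also Meister (2010) for normal errors, and Proksch, Bissantz and Holzmann (2020) for expanding fixed designs.

For other Berkson errors, $g(x)$ depends on $E(Y\,|\,L=\ell)$ at distant points $\ell$, where data are scarce. In this paper we determine the cost of that dependence. Suppose that $P(|U_B|>u)\asymp u^{-\nu}$, and that all we know of $f_L$ is that it is bounded and exceeds a multiple of $(1+|\ell|)^{-\xi}$. Under the regularity conditions of Section 3.1, the minimax rate in model (1.1) is

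$$\epsilon_n=n^{-r_1}+(n\log^3n)^{-r_2},\qquad r_1=\frac{k}{2k+2\alpha+2\beta+1},\qquad r_2=\frac{\nu}{2\xi-1}. \tag{1.3}$$

The exponent $r_1$ always exceeds the one at (1.2), and we need no smoothness of $f_L$. To our knowledge the second term, and hence the change of regime at $r_1=r_2$, is new. The upper bound covers the additive and the binary model. The lower bound for the second term is proved in the binary model only.

The logarithmic factor comes from polynomial approximation and its dual, moment matching. These techniques were developed for nonsmooth functionals by Lepski, Nemirovski and Spokoiny (1999), Cai and Low (2011) and Wu and Yang (2019). Closest to our use of them is the work of Zeng et al. (2024) and Tan and Syrgkanis (2026) on sums of ratios over sparsely sampled cells. Aronow and Lopatto (2026) use moment matching under a rough design. Our expansion of an inverse Gram matrix is related to the higher-order estimators of Robins et al. (2008).

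In Section 2 we construct the estimator. Section 3 states upper and lower bounds, and shows that a purely local condition on $f_L$ suffices in general only in the polynomial case. Proofs are given in Section 4.

# 2 ESTIMATION METHOD

Put $s=k+\beta$ and $\sigma=2s+2\alpha+1$, so that $r_1=k/\sigma$, and let $p=\lceil k\rceil-1$. Write $F^{\rm Ft}(t)=\int e^{itu}F(u)\,du$, and let $f_{-B}$ and $f_{-C}$ be the densities of $-U_B$ and $-U_C$. Below, $A_1,A_2,A_3$ are sufficiently large constants and $c_0,c_1$ are sufficiently small positive constants. They depend only on the quantities in Section 3.1.

## 2.1 Decomposition of $g$

Define $a(\ell)=E(Y\,|\,L=\ell)=g*f_{-B}(\ell)$. Let $\omega$ be an even $C^\infty$ function, supported on $\frac12\le|t|\le2$, with $\sum_{j\in\mathbb Z}\omega(2^{-j}t)^2=1$ for $t\ne0$. For $j\ge1$ put

$$\Delta_j^{\rm Ft}(t)=\omega(2^{-j}t),\quad K^{\rm Ft}=1-\sum_{j\ge1}(\Delta_j^{\rm Ft})^2,\quad D_0^{\rm Ft}=\frac{K^{\rm Ft}}{f_{-B}^{\rm Ft}},\quad D_j^{\rm Ft}=\frac{\Delta_j^{\rm Ft}}{f_{-B}^{\rm Ft}},$$

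and $a_j=\Delta_j*a$. We shall see that

$$g=D_0*a+\sum_{j\ge1}D_j*a_j,\qquad \sup|a_j|\le A_12^{-js}. \tag{2.1}$$

Divide the line into shells $S_1=[-1,1]$ and $S_R=\{R/2<|\ell|\le R\}$, for $R=2,4,8,\ldots$. With $F=D_0(x-\cdot)$ we have $D_0*a(x)=\sum_RT_R$, where $T_R=\int_{S_R}Fa$.

For $\psi\in C_c^\infty$ and $0<h\le1$, let $\psi_h^*$ have Fourier transform $\psi^{\rm Ft}(ht)/f_{-C}^{\rm Ft}(t)$. Then, for $\iota=0,1$,

$$E\{Y^\iota\,\psi_h^*(W-z)\}=\int\psi(u)\,a(z+hu)^\iota f_L(z+hu)\,du. \tag{2.2}$$

This is the unbiasedness property behind the local polynomial method of Delaigle, Fan and Carroll (2009).

## 2.2 A Pilot Estimator

Let $\psi_0,\ldots,\psi_{\lfloor s\rfloor}$ be $C^\infty$ probability densities supported on disjoint closed subintervals of $[0,1]$. Let $\mathcal Q$ be the set of polynomials of degree at most $\lfloor s\rfloor$ that are bounded by $A_2$ on $[0,1]$. For $R\ge1$ define

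$$h_R=\min(1,R^{2\xi-1}/n)^{1/\sigma}.$$

Given $\ell\in S_R$, take $h=h_R$ and let $\widehat q$ be a measurable minimizer, over $\mathcal Q$, of $\max_i|\widehat\Phi_i(q)|$, where

$$\widehat\Phi_i(q)=\frac1n\sum_{j=1}^n\big\{Y_j\,(\psi_i)_h^*(W_j-\ell)-(q\psi_i)_h^*(W_j-\ell)\big\}.$$

Put $\widehat a(\ell)=\widehat q(0)$, and let $\widehat a_j$ be $\Delta_j*\widehat a$ truncated at $\pm A_12^{-js}$. Our estimator is

$$\widehat g(x)=\sum_R\widehat T_R+\sum_{j\ge1}D_j*\widehat a_j(x). \tag{2.3}$$

Define $\tau_R=R^{1-2\xi}\,n\log^3n$, and call $S_R$ *critical* if $r_2<r_1$ and $1\le\tau_R\le(\log n)^{3s/\beta}$. On shells that are not critical we take $\widehat T_R=\int_{S_R}F\widehat a$.

## 2.3 Critical Shells

Let $S_R$ be critical and write $\tau=\tau_R$. Let $H$ be the largest power of 2 not exceeding $\tau^{-1/\sigma}$, and put

$$\lambda=\tau^{2r_1},\qquad m=\lfloor c_0\log n\rfloor,\qquad \rho^2=\frac{A_3\,\lambda\log n}{nRH^{2\alpha+2}}.$$

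Divide $S_R$ into cells $[z_i,z_i+H]$. Fix $\psi\in C_c^\infty$, supported on $[-1,2]$, with $\psi\ge1_{[0,1]}$. With $\mathbf u=(1,u,\ldots,u^p)^{\rm T}$, define

$$G_i=\int\psi(u)\,\mathbf u\mathbf u^{\rm T}f_L(z_i+Hu)\,du,\qquad v_i=\int\psi(u)\,\mathbf u\,(af_L)(z_i+Hu)\,du,$$

and $b_i=H\int_0^1\mathbf u\,F(z_i+Hu)\,du$. Then $\theta_i=G_i^{-1}v_i$ is the coefficient vector of a local least-squares fit to $a$, and $\sum_ib_i^{\rm T}\theta_i$ approximates $T_R$. The eigenvalues of $G_i$ are at least $c_1R^{-\xi}$. They can be smaller than the error in estimating $G_i$, so we replace inversion by a polynomial that can be estimated without bias.

Split the sample into group 0, of size $\lfloor n/2\rfloor$, and groups $1,\ldots,m$, each of size $\lfloor n/(2m)\rfloor$. Let $\widehat G_{il}$ and $\widehat v_{il}$ be the unbiased estimators of $G_i$ and $v_i$ obtained from group $l$ through (2.2). Put $\varpi(u)=(1+u^2)^{-1/2}$, let $\widehat\pi_i$ be the mean of $\varpi(W_j-z_i)^2$ over group 0, and define

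$$\mathcal I=\{i:\widehat\pi_i\le\lambda/R\},\qquad \Sigma_i=\widehat G_{i0}+2\rho\,{\rm Id},\qquad \widehat B_{il}=\Sigma_i^{-1}\widehat G_{il}.$$

Let $\kappa=\min\{\frac12,\ c_1R^{-\xi}/(c_1R^{-\xi}+3\rho)\}$. With $\mathcal T_m$ the Chebyshev polynomial of degree $m$, define coefficients $Q_l$ by

$$\Pi(y)=\mathcal T_m\Big(\frac{1+\kappa-2y}{1-\kappa}\Big)\Big/\mathcal T_m\Big(\frac{1+\kappa}{1-\kappa}\Big)=1-y\sum_{l=0}^{m-1}Q_l\,y^l.$$

Finally, put

$$\widetilde T_R=\sum_{i\in\mathcal I}b_i^{\rm T}\sum_{l=0}^{m-1}Q_l\,\widehat B_{i1}\cdots\widehat B_{il}\,\Sigma_i^{-1}\widehat v_{im}, \tag{2.4}$$

omitting any $i$ for which $\Sigma_i$ is singular. We take $\widehat T_R$ to be $\widetilde T_R$ truncated at $\pm M\int_{S_R}|F|$, where $M$ is the bound on $|g|$ given below.

# 3 THEORETICAL PROPERTIES

## 3.1 Notation and Assumptions

Given $k>0$, $\xi>1$ and $M\ge1$, let $\mathcal P$ be the class of models (1.1) for which:

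> (a) $|g^{(j)}|\le M$ for $0\le j\le p$, and $|g^{(p)}(x)-g^{(p)}(y)|\le M|x-y|^{k-p}$ for all $x,y$; (b) ${\rm var}(Y\,|\,L,U_B)\le M$; and (c) $M^{-1}(1+|\ell|)^{-\xi}\le f_L(\ell)\le M$ for all $\ell$. (3.1)

Of the errors we assume that, for constants $\alpha,\beta>1$, $\nu>0$ and $C>0$, and an integer $N>\nu+\frac12$:

> (a) $|f_C^{\rm Ft}(t)|\asymp(1+|t|)^{-\alpha}$ on the real line, and $|(d/dt)f_C^{\rm Ft}(t)|\le C(1+|t|)^{-\alpha}$; (b) $|f_B^{\rm Ft}(t)|\asymp(1+|t|)^{-\beta}$ on the real line, and $|(d/dt)^jf_B^{\rm Ft}(t)|\le C|t|^{-\beta-j}$ for $|t|\ge1$ and $j\le N$; and (c) $\int_{|u|>R}f_B^2\le CR^{-2\nu-1}$ for $R\ge1$. (3.2)

Part (c) holds if $f_B(u)=O(|u|^{-1-\nu})$, and it implies that $P(|U_B|>u)=O(u^{-\nu})$. For one of the lower bounds we ask that this order be exact:

$$\liminf_{u\to\infty}u^\nu P(|U_B|>u)>0. \tag{3.3}$$

If $f_B^{\rm Ft}(t)=(1+t^2)^{-\beta/2}$, with $\beta$ not necessarily an integer, then (3.2)(b) and (c) hold for every $\nu$. A mixture of a Laplace and a Student $t_\nu$ density satisfies them with $\beta=2$, and also satisfies (3.3).

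It is useful to compare (3.2) with condition (4.6) of CDH, which involves $N=\beta+\gamma+1$ derivatives of $1/f_{-B}^{\rm Ft}$. If $N>\beta$, their condition requires $|(1/f_{-B}^{\rm Ft})^{(N)}(u)|\le Cy^{\lfloor\beta\rfloor-N}$ for all $y\ge\max(1,|u|)$. Letting $y\to\infty$ shows that $1/f_B^{\rm Ft}$ must then be a polynomial. If $N\le\beta$, and the orders $\alpha$ and $\beta$ are exact, their condition gives $u^Nf_B\in L^2$ and implies (3.2) for every $\nu<N-\frac12$. Thus the only thing we add to their assumptions on the errors is that $\alpha$ and $\beta$ be exact orders. Unlike CDH, we do not ask that $g$ be integrable.

## 3.2 Upper and Lower Bounds

Let $\mathcal R$ be a compact set, and recall $\epsilon_n$ from (1.3).

**Theorem 3.1.** *If* (3.2) *holds, then the estimator at* (2.3) *satisfies*

$$\sup_{\mathcal P}\ \sup_{x\in\mathcal R}E|\widehat g(x)-g(x)|=O(\epsilon_n).$$

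**Theorem 3.2.** *Assume* (3.2)*, fix $x$, and let $M$ exceed a constant depending only on $\xi$. There exists $c>0$ such that the following hold for all large $n$ and every estimator $\widetilde g(x)$.*

*(i) The supremum of $E|\widetilde g(x)-g(x)|$ over the additive models in $\mathcal P$ with standard normal $\eta$ is at least $cn^{-r_1}$. The same is true over the binary models in $\mathcal P$.*

*(ii) If* (3.3) *also holds, the supremum over the binary models in $\mathcal P$ is at least $c\,(n\log^3n)^{-r_2}$.*

Hence, under (3.2) and (3.3), the minimax risk over $\mathcal P$ has exact order $\epsilon_n$, as does that over its binary members. If $r_2\ge r_1$, the minimax rate is $n^{-r_1}$ in the additive model too, and (3.3) is not needed.

To compare with (1.2), take $k=\alpha=\beta=2$. The exponent at (1.2) is $1/9$, whereas $r_1=2/13$. The bound of CDH can reach $r_1$ if $f_L$ has $k+\beta$ derivatives and a kernel of higher order is used. Theorem 3.1 shows that no derivatives are needed. The effect of the tails is also reduced. When $N\le\beta$ and $N-1<\xi$, their bound is never of smaller order than $n^{-(N-1)/(2\xi)}$. In Theorem 3.1 the corresponding exponent can be any number below $(N-\frac12)/(2\xi-1)$.

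The form of $r_2$ has the following informal explanation. At distance $R$ from the origin, (3.1)(c) allows $f_L$ to alternate between values of order $R^{-\xi}$ and $R^{-1}$. The classical error spreads the heavy intervals over the light ones, so a light interval has squared signal-to-noise ratio $nR^{1-2\xi}$. Pooling many intervals extracts information until this ratio falls to $(\log n)^{-3}$. The part of $g(x)$ that is determined further out has size $R^{-\nu}$.

The second term in $\epsilon_n$ therefore describes a worst case over $\mathcal P$. Its proof uses irregular designs, and functions $g$ whose $L^1$ norm grows with $n$. We do not know whether it is sharp in the additive model, where higher conditional moments of $Y$ carry further information about $g$. Note too that our estimator uses the constants in (3.1) and (3.2), and so is not adaptive.

## 3.3 Case of a Locally Positive Design Density

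CDH also permit $\xi=\infty$, meaning that $f_L$ is bounded below only near $\mathcal R$. For a bounded open set $\mathcal S$, define $\mathcal P(\mathcal S)$ as we did $\mathcal P$, but with the lower bound in (3.1)(c) replaced by $f_L\ge M^{-1}$ on $\mathcal S$.

**Theorem 3.3.** *Assume* (3.2).

*(i) If $1/f_B^{\rm Ft}$ is a polynomial and $\mathcal R\subset\mathcal S$, there is an estimator whose risk is $O(n^{-r_1})$, uniformly over $\mathcal P(\mathcal S)$ and $x\in\mathcal R$.*

*(ii) If $1/f_B^{\rm Ft}$ is not a polynomial, then for each $x$ there exist an interval $\mathcal S\ni x$, a constant $M$, and two binary models in $\mathcal P(\mathcal S)$ that have the same distribution of $(W,Y)$ but different values of $g(x)$.*

# 4 PROOFS

Below, $C$ and $c$ denote positive constants that do not depend on $n$ or on the model in $\mathcal P$, and $n$ is taken large.

## 4.1 Preliminary Lemmas

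Define $\|V\|_*=\sup_{R\ge0}(1+R)^{\nu+1/2}\|V\|_{L^2(|u|>R)}$. The Cauchy–Schwarz inequality on dyadic shells, and Young's inequality, give

$$\int_{|u|>R}|V|\le C\|V\|_*(1+R)^{-\nu},\qquad\|V_1*V_2\|_*\le C\|V_1\|_*\|V_2\|_*.$$

By (3.2), $\|f_B\|_*<\infty$. For $\chi\in C_c^\infty$, let $\Gamma_\chi$ have Fourier transform $\chi^{\rm Ft}/f_{-B}^{\rm Ft}$, so that $\Gamma_\chi*f_{-B}=\chi$.

**Lemma 4.1.** *(i) We have $\|D_0\|_*<\infty$. For $j\ge1$, $\|D_j\|_1\le C2^{j\beta}$ and $\|u^ND_j\|_2\le C2^{j(\beta-1/2)}$.*

*(ii) Property* (2.1) *holds.*

*(iii) On each interval of length $h\le1$, $a$ is within $Ch^s$ of a polynomial of degree at most $\lfloor s\rfloor$.*

*(iv) Every derivative of $\Gamma_\chi$, including $\Gamma_\chi$ itself, has finite norm $\|\cdot\|_*$.*

*Proof.* Put $K_j(u)=2^jK(2^ju)$. Note that $K^{\rm Ft}$ equals 1 on $[-1,1]$ and vanishes outside $[-2,2]$.

(i) Wiener's lemma (Katznelson, 2004, Chapter VIII) states that if $f\in L^1$ has a nonvanishing Fourier transform, then every integrable function with compactly supported Fourier transform equals $V*f$ for some $V\in L^1$. Thus $K_1=V*f_{-B}$ with $V\in L^1$. We now adapt an argument of Newman (1975). Choose a Schwartz function $V_0$ with $\|V-V_0\|_1\le\frac12$, and put $Z=K_1-V_0*f_{-B}$. Then $\|Z\|_1\le\frac12$ and $\|Z\|_*<\infty$. On the support of $K^{\rm Ft}$ we have $V_0^{\rm Ft}f_{-B}^{\rm Ft}=1-Z^{\rm Ft}$, whence

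$$D_0=K*V_0+K*V_0*\sum_{l\ge1}Z^{*l}.$$

If a sum of $l$ numbers exceeds $R$ in absolute value, then one of them exceeds $R/l$ in absolute value. Young's inequality therefore gives $\|Z^{*l}\|_*\le l^{\nu+3/2}2^{1-l}\|Z\|_*$, and so $\|D_0\|_*<\infty$.

For $l\le N$, the $l$th derivative of $D_j^{\rm Ft}$ is $O(2^{j(\beta-l)})$ and is supported on a set of length $O(2^j)$. Hence $\|u^lD_j\|_2\le C2^{j(\beta-l+1/2)}$. Combine this with the inequality $\|V\|_1^2\le C\|V\|_2\|uV\|_2$.

(ii) The last argument also gives $\|\Delta_j*f_{-B}\|_1\le C2^{-j\beta}$. All moments of $K$ of positive order vanish, so $\sup|g-K_j*g|\le C2^{-jk}$. Since $\Delta_j*K_{j-2}=0$,

$$a_j=(\Delta_j*f_{-B})*(g-K_{j-2}*g)=O(2^{-js}).$$

Finally, $D_0*a+\sum_{j\le J}D_j*a_j=K_J*g$, which converges to $g$.

(iii) Write $a=K*a+\sum_j\Delta_j*a_j$. The terms with $2^{-j}<h$ sum to $O(h^s)$. The sum of the others has derivative of order $\lfloor s\rfloor+1$ bounded by $Ch^{s-\lfloor s\rfloor-1}$. Apply Taylor's theorem to that sum.

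(iv) The Fourier transform of $\Gamma_\chi-D_0*\chi$ vanishes on $[-1,1]$ and has $N$ square-integrable derivatives. Hence $(1+|u|)^N(\Gamma_\chi-D_0*\chi)\in L^2$, and $\|\Gamma_\chi\|_*<\infty$. For the derivatives, note that $\Gamma_\chi'=\Gamma_{\chi'}$. ∎

Put $e_0(\ell)=E|\widehat a(\ell)-a(\ell)|$, and $e_j=|\Delta_j|*e_0$ for $j\ge1$.

**Lemma 4.2.** *For all $j\ge0$ and $R\ge1$, both the supremum norm and the $L^2$ norm of $e_j$ on $[-R,R]$ are at most $CR^{1/2}h_R^s$.*

*Proof.* Let $\ell\in S_R$ and $h=h_R$. By (2.2),

$$\Phi_i(q)\equiv E\widehat\Phi_i(q)=\int\psi_i(u)\{a(\ell+hu)-q(u)\}f_L(\ell+hu)\,du.$$

Let $\mu_i$ be the probability measure with density proportional to $\psi_i(u)f_L(\ell+hu)$. By the mean value theorem, $\int q\,d\mu_i=q(u_i)$ for some $u_i$ in the $i$th subinterval. These points are separated by a fixed distance. Hence Lagrange's formula gives, for every $q$ of degree at most $\lfloor s\rfloor$ and whatever $f_L$ may be,

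$$\sup_{[0,1]}|q|\le C\max_i\Big|\int q\,d\mu_i\Big|. \tag{4.1}$$

The equations $\Phi_i(q)=0$ therefore have a unique solution $q^*$. By (4.1) and Lemma 4.1(iii), $q^*$ is within $Ch^s$ of $a(\ell+h\,\cdot)$ on $[0,1]$. In particular, $q^*\in\mathcal Q$ if $A_2$ is large.

Let $Z=\sup_{q\in\mathcal Q}\max_i|\widehat\Phi_i(q)-\Phi_i(q)|$. The definition of $\widehat q$ gives $\max_i|\Phi_i(\widehat q)|\le2Z$. Applying (4.1) to $\widehat q-q^*$, and using $f_L\ge cR^{-\xi}$ on $[\ell,\ell+h]$, we obtain

$$e_0(\ell)^2\le Ch^{2s}+CR^{2\xi}n^{-1}\sum_\phi E\{\phi_h^*(W-\ell)^2\}, \tag{4.2}$$

where $\phi$ ranges over the finitely many functions $u^l\psi_i(u)$ with $l\le\lfloor s\rfloor$. By (3.2)(a), $\|\phi_h^*\|_2^2\le Ch^{-2\alpha-1}$. The expectation in (4.2) is at most $M\|\phi_h^*\|_2^2$, and its integral over $\ell$ equals $\|\phi_h^*\|_2^2$. If $h_R<1$, then $R^{2\xi}n^{-1}h^{-2\alpha-1}=Rh^{2s}$, so both norms of $e_0$ on $S_R$ are at most $CR^{1/2}h_R^s$. If $h_R=1$, the same follows from $e_0\le C$.

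Summing over shells proves the lemma for $j=0$. For $j\ge1$ use Minkowski's inequality, the bound $h_{yR}\le y^{(2\xi-1)/\sigma}h_R$ for $y\ge1$, and the fact that each moment of $|\Delta_j|$ is bounded in $j$. ∎

**Lemma 4.3.** *If $S_R$ is critical, then $E|\widehat T_R-T_R|\le CR^{-\nu}\tau_R^{-r_1}$, uniformly in $x\in\mathcal R$.*

*Proof.* Here $n^c\le R\le n^{1-c}$, while $\tau$, $\lambda$ and $H^{-1}$ are bounded by powers of $\log n$. By Lemma 4.1(i),

$$\|F\|_{L^2(S_R)}\le CR^{-\nu-1/2},\qquad\sum_i|b_i|\le CR^{-\nu},\qquad\sum_i|b_i|^2\le CHR^{-2\nu-1}. \tag{4.3}$$

*Step 1: approximation.* Put $A(u)=a(z_i+Hu)$. We use Jacobi's representation of least squares, which follows from Cramer's rule and the Cauchy–Binet formula. It expresses $\mathbf u^{\rm T}\theta_i$ as the average of the Lagrange interpolants of $A$ at nodes $u_0,\ldots,u_p$, under the probability density proportional to

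$$\prod_{l<l'}(u_l-u_{l'})^2\prod_l\psi(u_l)f_L(z_i+Hu_l).$$

In terms of divided differences, the interpolation error at $u$ is

$$\big(A[u_0,\ldots,u_{p-1},u]-A[u_0,\ldots,u_p]\big)\prod_{l<p}(u-u_l).$$

Each divided difference is a value of $A^{(p)}/p!$ on $[-1,2]$, and $a$ inherits (3.1)(a) from $g$. Hence $|\mathbf u^{\rm T}\theta_i-A(u)|\le CH^k$ on $[0,1]$, and $|\theta_i|\le C$.

Since $\sum_i\widehat\pi_i\le C/H$, the cells outside $\mathcal I$ have total length at most $CR/\lambda$. Therefore, by (4.3),

$$\Big|T_R-\sum_{i\in\mathcal I}b_i^{\rm T}\theta_i\Big|\le CR^{-\nu}(H^k+\lambda^{-1/2})\le CR^{-\nu}\tau^{-r_1}. \tag{4.4}$$

*Step 2: group 0.* Let $\phi(u)=u^l\psi(u)$ with $l\le2p$. The Fourier transform of $\phi_H^*$ and its derivative have $L^1$ norms of order $H^{-\alpha-1}$, so

$$|\phi_H^*(u)|\le CH^{-\alpha-1}\varpi(u). \tag{4.5}$$

Put $\pi_i=E\widehat\pi_i$. If $\pi_i>2\lambda/R$, Chernoff's bound gives $P(i\in\mathcal I)\le e^{-cn/R}$. If $\pi_i\le2\lambda/R$, the summands in $\widehat G_{i0}$ are $O(H^{-\alpha-1})$ and have variance $O(H^{-2\alpha-2}\lambda/R)$. Bernstein's inequality then gives $P(\|\widehat G_{i0}-G_i\|>\rho)\le Cn^{-3}$, provided $A_3$ is large. There are at most $n$ cells. So, with probability $1-O(n^{-2})$,

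$$\pi_i\le2\lambda/R\quad\text{and}\quad\|\widehat G_{i0}-G_i\|\le\rho\qquad\text{for all }i\in\mathcal I. \tag{4.6}$$

Because $\widehat T_R$ is truncated, the complementary event contributes $O(R^{-\nu}n^{-2})$ to the risk. From now on we condition on group 0 and assume (4.6).

*Step 3: bias.* Put $B_i=\Sigma_i^{-1}G_i$ and $\Xi_i=\Sigma_i-G_i$. The eigenvalues of $\Xi_i$ lie in $[\rho,3\rho]$. It follows that $\|\Sigma_i^{-1}\|\le\rho^{-1}$, and that the eigenvalues of $B_i$ lie in $[\kappa,1]$. The matrix

$$\Xi_i^{1/2}B_i\,\Xi_i^{-1/2}={\rm Id}-\Xi_i^{1/2}\Sigma_i^{-1}\Xi_i^{1/2}$$

is symmetric, and $\Xi_i$ has condition number at most 3. Hence, however badly conditioned $G_i$ may be,

$$\|B_i\|\le\sqrt3,\qquad\|\Pi(B_i)\|\le\sqrt3\,\sup_{[\kappa,1]}|\Pi|\le2\sqrt3\,e^{-2m\sqrt\kappa}.$$

The groups are independent and $\Sigma_i^{-1}v_i=B_i\theta_i$, so

$$E\widetilde T_R=\sum_{i\in\mathcal I}b_i^{\rm T}\{\theta_i-\Pi(B_i)\theta_i\}.$$

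Our choices of $H$, $\lambda$ and $\rho$ give $(R^{-\xi}/\rho)^2\ge c\,\tau^{(2\beta-1)/\sigma}(\log n)^{-4}$. Thus $m\sqrt\kappa\ge c\min\{\log n,\tau^{(2\beta-1)/(4\sigma)}\}$, and

$$\Big|E\widetilde T_R-\sum_{i\in\mathcal I}b_i^{\rm T}\theta_i\Big|\le CR^{-\nu}\tau^{-r_1}. \tag{4.7}$$

*Step 4: variance.* Constants in this step do not depend on $c_0\le1$. By (4.5) and (4.6), the entries of $\widehat G_{il}$ and $\widehat v_{il}$ have variance at most $C\rho^2$ for $l\ge1$. Hence $E\|\widehat B_{il}\|^2\le C$ and $E|\Sigma_i^{-1}\widehat v_{im}|^2\le C$. The roots of $\Pi$ are positive, so $\sum_l|Q_l|\le\Pi(-1)\le\mathcal T_m(7)\le14^m$.

Fix $l\ge1$ and condition on all groups other than $l$. Then $\widetilde T_R$ is a constant plus the mean, over group $l$, of

$$\sum_{i\in\mathcal I}\sum_\phi\gamma_{i\phi}\,Y^\iota\phi_H^*(W-z_i),$$

where $\iota=1$ if $l=m$ and $\iota=0$ otherwise. The coefficients depend only on the other groups. By independence and Minkowski's inequality, $\gamma_i=\sum_\phi|\gamma_{i\phi}|$ satisfies $E\gamma_i^2\le C^m\rho^{-2}|b_i|^2$. With $\varpi_i=\varpi(W-z_i)$, we have

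$$\Big(\sum_i\gamma_i\varpi_i\Big)^2\le\sum_i\varpi_i\,\sum_i\gamma_i^2\varpi_i,\qquad\sum_i\varpi_i\le CH^{-1}\log n,\qquad E\varpi_i\le(2\lambda/R)^{1/2}.$$

The Efron–Stein inequality bounds ${\rm var}(\widetilde T_R)$ by the sum over $l$ of the expected conditional variances. Using (4.3) and (4.5), we deduce that

$${\rm var}(\widetilde T_R)\le C^m\,\frac{m^2\log n}{nH^{2\alpha+3}}\Big(\frac\lambda R\Big)^{1/2}\rho^{-2}\sum_i|b_i|^2\le C_*^m\,R^{-2\nu-1/2}$$

for a constant $C_*$. Choose $c_0$ so small that $C_*^m\le R^{1/4}$. The standard deviation is then at most $R^{-\nu-1/8}\le CR^{-\nu}\tau^{-r_1}$. Truncation cannot increase the error, so the lemma follows from this bound, (4.4) and (4.7). ∎

## 4.2 Proof of Theorem 3.1

Consider first the second series in (2.3). We have $E|\widehat a_j-a_j|\le\min(2A_12^{-js},e_j)$. By Lemmas 4.1 and 4.2, the region $|x-\ell|\le1$ contributes to the risk at most

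$$C\sum_j2^{j\beta}\min(2^{-js},h_1^s)\le Ch_1^k=Cn^{-r_1}.$$

By the Cauchy–Schwarz inequality, the region $R/2<|x-\ell|\le R$, for $R\ge2$, contributes at most

$$CR^{1/2-N}\sum_j2^{j(\beta-1/2)}\min(2^{-js},h_R^s)\le CR^{1/2-N}h_R^{k+1/2}.$$

The sum over dyadic $R$ is $O(n^{-r}\log n)$, where $r=\min\{(k+\frac12)/\sigma,\ (N-\frac12)/(2\xi-1)\}$. Since $r>\min(r_1,r_2)$, this is $o(\epsilon_n)$.

Now consider the first series. On a shell that is not critical, Lemmas 4.1 and 4.2 give

$$E|\widehat T_R-T_R|\le CR^{-\nu}h_R^s. \tag{4.8}$$

If $r_2\ge r_1$, no shell is critical and $R^{-\nu}\le R^{-(2\xi-1)r_1}$. Since $s/\sigma>r_1$, the bounds (4.8) then sum to $O(n^{-r_1})$.

Suppose $r_2<r_1$. If $\tau_R>(\log n)^{3s/\beta}$, then $h_R^s\le(\tau_R^{-1}\log^3n)^{s/\sigma}\le\tau_R^{-r_1}$. Together with (4.8) and Lemma 4.3, this shows that on every shell,

$$E|\widehat T_R-T_R|\le CR^{-\nu}\min(1,\tau_R^{-r_1})=C(n\log^3n)^{-r_2}\min(\tau_R^{r_2},\tau_R^{r_2-r_1}).$$

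The $\tau_R$ form a geometric sequence, so the sum over $R$ is $O\{(n\log^3n)^{-r_2}\}$. ∎

## 4.3 Proof of Theorem 3.2(i)

Let $\varphi_\theta(y)$ be either the ${\rm N}(\theta,1)$ density, or $(1+y\theta)/2$ for $y=\pm1$. In the latter case, integrals over $y$ are sums. In both cases $\int(\varphi_\theta-\varphi_0)^2/\varphi_0\le2\theta^2$ for $|\theta|\le1$. Take $f_L(\ell)$ proportional to $(1+\ell^2)^{-\min(\xi,2)/2}$.

The likelihood is nonlinear in $g$, so we need a perturbation all of whose odd transforms have vanishing moments. Prouhet's signs provide one. Fix an integer $m\ge\alpha+\beta$, and define $\varsigma_i=\pm1$ by $\sum_i\varsigma_iz^i=\prod_{l=0}^{m-1}(1-z^{2^l})$. Let $\chi\in C_c^\infty(-\frac12,\frac12)$ have $\chi(0)=1$, and put

$$g_h(u)=bh^k\sum_{i=0}^{2^m-1}\varsigma_i\,\chi\{(u-x)/h-i\},\qquad h=n^{-1/\sigma}.$$

For small fixed $b$, the models with $g=\pm g_h$ lie in $\mathcal P$. Let $f_\pm$ be the corresponding densities of $(W,Y)$. Since $f_B$ is bounded, $P\{g_h(X)\ne0\,|\,L\}\le\frac12$ for large $n$. Therefore $f_-(w,y)\ge c\,\varphi_0(y)(1+w^2)^{-1}$.

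We have $(f_+-f_-)(\cdot,y)=\{f_L\cdot(\Psi_y*f_{-B})\}*f_C$, where

$$\Psi_y(u)=\varphi_{g_h(u)}(y)-\varphi_{-g_h(u)}(y)=\sum_i\varsigma_i\Psi_y^0(u-x-ih),$$

and $\Psi_y^0(u)=\varphi_{bh^k\chi(u/h)}(y)-\varphi_{-bh^k\chi(u/h)}(y)$. The product formula for the signs gives

$$|\Psi_y^{\rm Ft}(t)|\le C\min(1,|ht|)^m\,|(\Psi_y^0)^{\rm Ft}(t)|\le C|ht|^{\alpha+\beta}|(\Psi_y^0)^{\rm Ft}(t)|.$$

Let $\|\cdot\|_{(-\alpha)}$ denote the Sobolev norm of order $-\alpha$. The functions $f_L(\ell)$ and $\ell f_L(\ell)$ are bounded, together with all their derivatives, so multiplication by either is bounded in this norm. By Plancherel's identity and (3.2),

$$\int(1+w^2)(f_+-f_-)^2\,dw\le C\|\Psi_y*f_{-B}\|_{(-\alpha)}^2\le Ch^{2\alpha+2\beta}\|\Psi_y^0\|_2^2.$$

Also, $\int\|\Psi_y^0\|_2^2\,\varphi_0(y)^{-1}dy\le Ch^{2k+1}$. Hence $\iint(f_+-f_-)^2/f_-\le Ch^\sigma=C/n$, and the chi-squared divergence between the two samples is bounded. The sum of the error probabilities of any test between them is then bounded away from zero (Tsybakov, 2009, Theorem 2.2). The two values of $g(x)$ differ by $2bn^{-r_1}$, which proves the result. ∎

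## 4.4 Proof of Theorem 3.2(ii)

Put $m=\lceil\log n\rceil$ and $R=(C'nm^3)^{1/(2\xi-1)}$, where $C'$ is a large constant chosen in Step 4. As $f_C$ is continuous, it is bounded away from zero on some interval, of length $4d$ say. Let $\chi$ be a $C^\infty$ probability density supported on $[-d,d]$, and write $\Gamma=\Gamma_\chi$. Note that $\int\Gamma=1$.

*Step 1: the tail of $\Gamma$.* By (3.2)(c) and (3.3), there is a constant $A$ such that $P\{2R\le|U_B|\le(A-1)R\}\ge cR^{-\nu}$. Let $\zeta:\mathbb R\to[0,1]$ be Lipschitz, equal to 1 on $2\le|u|\le A-1$, and zero outside $1\le|u|\le A$. Put $\zeta_R=\zeta(\cdot/R)$. For $R>d$,

$$0=\int\zeta_R\,\chi=\iint\zeta_R(u+v)\,\Gamma(u)f_{-B}(v)\,du\,dv.$$

Moreover,

$$|\zeta_R(u+v)-\zeta_R(u)-\zeta_R(v)|\le C\min(1,|u|/R,|v|/R)\,1\{\max(|u|,|v|)\ge R/2\}.$$

Both $|\Gamma|$ and $f_{-B}$ have tail integrals of order $R^{-\nu}$ at most. By dominated convergence, therefore, $\int\zeta_R\Gamma+\int\zeta_Rf_{-B}=o(R^{-\nu})$. It follows that $\int_{R\le|u|\le AR}|\Gamma|\ge cR^{-\nu}$.

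Averaging over translates of the lattice $4d\,\mathbb Z$, we find points $z_1,\ldots,z_J$ of one translate such that $J\le CR$, $R\le|x-z_i|\le AR$, and

$$\Lambda\equiv\sum_i|\Gamma(x-z_i)|\ge cR^{-\nu}. \tag{4.9}$$

*Step 2: the models.* Let $I_i=[z_i-d,z_i+d]$ and $I_i'=(z_i+d,z_i+3d)$, and let $\Omega$ be the complement of $\bigcup_iI_i$. Let $f_*$ be the probability density proportional to

$$1_\Omega(\ell)\,\{(1+|\ell|)^{-\xi}+R/(R^2+\ell^2)\}.$$

The normalizing constant lies between two positive numbers that depend only on $\xi$. For $\lambda_i\in[1,m^2]$ and $\theta_i=\pm1$, consider the binary model with

$$f_L=f_*+R^{-\xi}\sum_i\lambda_i(1_{I_i}-1_{I_i'}),\qquad g=b\sum_i\theta_i\,\Gamma(\cdot-z_i).$$

Since $m^2R^{-\xi}=o(R^{-1})$, we have $f_L\ge f_*/2$ on $\Omega$, and (3.1)(c) holds for large $M$. For each $j$,

$$\sup_u\sum_i|\Gamma^{(j)}(u-z_i)|\le C\big(\|\Gamma^{(j)}\|_1+\|\Gamma^{(j+1)}\|_1\big).$$

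By Lemma 4.1(iv), a small fixed $b$ thus ensures that $|g|\le1$ and that (3.1)(a) holds.

Here $a=b\sum_i\theta_i\chi(\cdot-z_i)$, so $(W,Y)$ has density $\frac12f_**f_C(w)+\sum_i\lambda_i\,q_{i,\theta_i}(w,y)$, where

$$q_{i,\theta}(\cdot,y)=\tfrac12R^{-\xi}\{1_{I_i}-1_{I_i'}+yb\theta\,\chi(\cdot-z_i)\}*f_C.$$

Each $q_{i,\theta}$ has total integral zero.

Fix $i$ and the parameters of the other cells, and let $f_0$ be the density obtained by omitting the $i$th term. Every interval of length $4d$ meets $\Omega$ in a set of measure at least $2d$. Hence

$$f_0(w,y)\ge\tfrac14f_**f_C(w)\ge\frac{cR}{R^2+w^2}\ge\frac{c}{R\{1+(w-z_i)^2\}}.$$

By (3.2)(a), $(1+|u|)f_C\in L^2$. Consequently

$$\lambda_i^2\sum_y\int q_{i,\theta}^2/f_0\,dw\le Cm^4R^{1-2\xi}=Cm/(C'n). \tag{4.10}$$

*Step 3: the priors.* By the extremal property of Chebyshev polynomials, the uniform distance on $[1,m^2]$ from the constant 1 to the span of $\lambda,\ldots,\lambda^m$ is

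$$1\Big/\mathcal T_m\Big(\frac{m^2+1}{m^2-1}\Big)\ge\Big(\frac{m-1}{m+1}\Big)^m\ge\frac19.$$

The Hahn–Banach theorem then provides a signed measure $\mu$ on $[1,m^2]$, of total variation 1, with

$$\int d\mu\ge\tfrac19,\qquad\int\lambda^l\,d\mu=0\quad\text{for }1\le l\le m.$$

Let $\varsigma=d\mu/d|\mu|$, which takes the values $\pm1$. Let $\varepsilon_i=\pm1$ be the sign of $\Gamma(x-z_i)$. Under the prior $\mathbb P_\pm$, the $\lambda_i$ are independent with law $|\mu|$, and $\theta_i=\pm\varepsilon_i\,\varsigma(\lambda_i)$. Then

$$\mathbb E_+g(x)-\mathbb E_-g(x)=2b\Lambda\int d\mu\ge\tfrac29b\Lambda. \tag{4.11}$$

On the other hand, for every function $\Phi$ and for $1\le l\le m$,

$$\mathbb E_+\{\lambda_i^l\Phi(\theta_i)\}-\mathbb E_-\{\lambda_i^l\Phi(\theta_i)\}=\{\Phi(\varepsilon_i)-\Phi(-\varepsilon_i)\}\int\lambda^l\,d\mu=0. \tag{4.12}$$

*Step 4: distance between the mixtures.* We pass from $\mathbb P_+$ to $\mathbb P_-$ one cell at a time. At the $i$th stage, condition on the parameters of the other cells. Relative to $f_0^{\otimes n}$, the likelihood is

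$$\prod_{j=1}^n\{1+\lambda_i\,(q_{i,\theta_i}/f_0)(W_j,Y_j)\}.$$

Expand the product over subsets of $\{1,\ldots,n\}$, and take the difference of its averages under the two priors for cell $i$. The empty subset cancels, and by (4.12) so do all subsets of size at most $m$. Terms from different subsets are orthogonal under $f_0^{\otimes n}$.

Choose $C'$ so that the right-hand side of (4.10) is at most $m/(e^3n)$. The squared $L^1$ distance at this stage is then at most

$$4\sum_{l>m}\binom nl\Big(\frac m{e^3n}\Big)^l\le4\sum_{l>m}e^{-2l}\le n^{-2}.$$

Summing over stages, the $L^1$ distance between the two marginal laws of the sample is at most $J/n$. This tends to zero because $2\xi-1>1$.

Under both priors $|g(x)|\le b\Lambda$, so we may assume that $|\widetilde g(x)|\le b\Lambda$. By (4.11),

$$\mathbb E_+|\widetilde g(x)-g(x)|+\mathbb E_-|\widetilde g(x)-g(x)|\ge\tfrac29b\Lambda-b\Lambda J/n.$$

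By (4.9), the right-hand side is at least $c\,(n\log^3n)^{-r_2}$. ∎

## 4.5 Proof of Theorem 3.3

(i) The polynomial has degree $\beta$. Let $\chi\in C_c^\infty(-1,1)$ integrate to 1 and have vanishing moments of orders $1,\ldots,p$. Put $h=n^{-1/\sigma}$, $\chi_h=h^{-1}\chi(\cdot/h)$ and $V=\Gamma_{\chi_h}$. Then $V$ is a linear combination of derivatives of $\chi_h$. It is therefore supported on $[-h,h]$, with $\|V\|_1\le Ch^{-\beta}$. Also, $V*a=\chi_h*g=g+O(h^k)$.

Compute $\widehat a$ as in Section 2.2, but with the constant bandwidth $h$. The derivation of (4.2) uses the lower bound on $f_L$ only on $[\ell,\ell+h]$. It gives $E|\widehat a(\ell)-a(\ell)|\le Ch^s$ for $\ell$ within $h$ of $\mathcal R$. Hence $V*\widehat a(x)$ has risk $O(h^k+h^{s-\beta})=O(n^{-r_1})$.

(ii) The map $\chi\mapsto\Gamma_\chi(x)$ is a tempered distribution. If it were supported at $x$, it would be a finite combination of derivatives of a point mass, and $1/f_B^{\rm Ft}$ would be a polynomial. So there exists $\chi\in C_c^\infty$ that vanishes on a bounded open interval $\mathcal S\ni x$ and has $\Gamma_\chi(x)\ne0$.

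Let $L$ be uniform on $\mathcal S$, and take $g=\pm b\Gamma_\chi$ with $b$ small. Both binary models lie in $\mathcal P(\mathcal S)$ for large $M$. In both, $a=\pm b\chi$ vanishes on $\mathcal S$, so $Y$ is symmetric and independent of $W$. ∎
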